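\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\title{Nonlinear Blind Source Separation by Reversing One Subsystem:
A Short Proof of Levin's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ time-dependent measurements are smooth, invertible mixtures of
subsystems that are statistically independent in the joint space of states and
velocities. Levin showed that $N$ local vectors, computed from second- and
fourth-order velocity correlations, then point along the subsystems and generate
a finite list of maps that contains an unmixing function. This paper gives a
short proof of that theorem. It assumes that state space is connected, that the
vectors can be chosen continuously, and that their fourth-order matrix has
distinct eigenvalues on a dense set. The proof rests on one observation:
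reversing the velocity of a single subsystem does not change the two matrices
that define the vectors. Those matrices fix the vectors up to sign. Therefore,
each vector is either reversed or left alone, and the reversed vectors span that
subsystem. The theorem is illustrated with an exactly solvable mixture of two
sources.
\end{abstract}

\section{Introduction}

When several unrelated processes drive the same sensors, each sensor reports an
unknown and often nonlinear combination of them. Can an observer who has only
these reports detect the separate processes and follow each one? Levin
\cite{Levin16} gave a constructive solution of this blind source separation
(BSS) problem. The present paper shows that his construction works because of a
simple symmetry.

Let the measurements $x(t)$ have $N$ components, and let $\rho(x,\dot x)$ be the
probability density function (PDF) of their values and velocities. State space
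is the set $\Omega$ on which $\int\rho\,d\dot x$ is positive. We take $\Omega$
to be open and connected, and the integral to be finite. A coordinate system is
a $C^1$ diffeomorphism
\begin{equation}
s=f(x)
\end{equation}
of $\Omega$ onto an open subset of $\mathbb{R}^N$. With
$J=\partial s/\partial x$, the PDF in that system is
$\rho_S(s,J\dot x)=\rho(x,\dot x)/(\det J)^2$, and it is zero when
$s\notin f(\Omega)$. Following \cite{Levin16}, the coordinate system is called
\emph{separable} if its components form two or more blocks $s_{(a)}$, of sizes
$N_a$, such that
\begin{equation}
\label{factor}
\rho_S(s,\dot s)=\prod_a\rho_a(s_{(a)},\dot s_{(a)})
\end{equation}
at all $(s,\dot s)$. The data are separable if such a coordinate system exists.
Velocities are included because independence of the states alone leaves
nonlinear BSS with far too many solutions \cite{Hyvarinen}.

Criterion (\ref{factor}) was first treated with Riemannian geometry
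\cite{Levin08}, and then with scalar invariants \cite{Levin10}. The method of
\cite{Levin16} uses $N$ local vectors instead. They are the columns of the
inverse of a matrix that normalizes the local velocity correlations. The theorem
behind the method says that these vectors point along the subsystems, so that an
unmixing function can be found by following them.

The proof given here should be compared with two earlier lines of argument. The
first is that of \cite{Levin16}, which is expanded in \cite{Levin17} and used in
\cite{LevinInner}. It solves the normalization equations for every subsystem and
assembles the solutions into a block-diagonal matrix. It then checks that matrix
by sorting the indices of a fourth-rank tensor into three cases, and it appeals
to uniqueness. Here the separability test is obtained without solving for any
subsystem and without any division into cases. Given one solution $M$, we merely
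notice that $MT$ is another, where $T$ reverses one subsystem's velocity. The
argument also allows the eigenvalues of the fourth-order matrix to cross, which
the nondegeneracy condition of \cite{Levin16} excludes.

The second line of argument comes from linear BSS. At each point, the
normalization is Cardoso's fourth-order blind identification \cite{Cardoso},
whose matrix is known to be block diagonal for independent blocks (see
\cite{Nordhausen,Radojicic}). Applying that fact at each point gives Levin's
proof in matrix notation. The closest antecedent of our approach is the
sign-change argument for scatter matrices (\cite{Oja};
\cite[Thm.~2]{Nordhausen}). That argument needs all blocks but one to be
symmetrically distributed, and it reaches skewed data by passing to differences
of independent copies. Reflection invariance of moments has also been used as an
identifying assumption \cite{Mesters}. Below, the reversal need not preserve the
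distribution, and no symmetrization is used.

Three ingredients are not new. The lemma below is the standard uniqueness
statement, also used in \cite{Levin16}. The cancellation in (\ref{cancel}) is
the first of Levin's three cases, written in vector form. The final passage from
vectors to coordinates is his, in condensed form. All three are proved here, and
no result from the cited papers is assumed.

Section II states and proves the theorem, and Section III works through an
example. The last section comments on the argument and its limits.

\section{Method}

The proof has the following plan. A lemma shows that the normalizing matrix $M$
is unique, up to the order and signs of its rows. Applied to $MJ^{-1}$, the
lemma shows that the local vectors do not depend on the sensors. Applied to
$MT$, it shows that they point along the subsystems. The statements about the
weights and the unmixing function are then read off.

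We begin with the objects that are computed from the data. Let $\av{\cdot}$
denote the average over the local velocity distribution at $x$, i.e., over the
normalized density $\rho(x,\cdot)$, which is assumed to have finite fourth
moments. Put $v=\dot x-\av{\dot x}$. An $N\times N$ matrix $M$ is a
\emph{solution} at $x$ if $z=Mv$ satisfies
\begin{align}
\av{zz^T}&=I, \label{second}\\
\av{|z|^2zz^T}&=D \label{fourth}
\end{align}
for some diagonal matrix $D$. These are equations (10) and (11) of
\cite{Levin16}. By (\ref{second}), a solution is invertible. The point $x$ is
\emph{nondegenerate} if the diagonal entries of $D$ are distinct; the lemma will
show that this does not depend on the solution chosen. A \emph{frame} is a
solution $M(x)$ that is continuous on $\Omega$. Its \emph{local vectors}
$V_{(i)}$ are the columns of $M^{-1}$. Its \emph{weights} are the components of
$w=M\dot x$, so that $\dot x=\sum_i w_iV_{(i)}$. Our hypothesis is:
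\begin{itemize}
\item[(H)] A frame exists, and the nondegenerate points are dense in $\Omega$.
\end{itemize}
Levin works with a continuous $M$ and a nondegenerate $D$, which is a special
case of (H). Frames that exist only locally are treated at the end of this
section.

Next, fix a point $x_0$ and partition $\{1,\ldots,N\}$ into groups $G_a$. Let
$L_a$ be the set of points reached from $x_0$ by piecewise $C^1$ paths whose
velocities lie in the span of the $V_{(i)}$ with $i\in G_a$. Let $K_a(x)$ be the
set reached in the same way from $x$, using the remaining vectors. Put any $C^1$
coordinates on $L_a$, and define
\begin{equation}
\label{candidate}
u_{(a)}(x)=\mbox{coordinates of the point } L_a\cap K_a(x).
\end{equation}
If this recipe is well defined and yields a coordinate system
$u=(u_{(1)},u_{(2)},\ldots)$, we call $u$ the \emph{candidate} of the partition.
For two groups, it is the map constructed in \cite{Levin16}.

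\medskip
\noindent\textbf{Theorem.} \emph{Assume (H).}
\begin{enumerate}
\item \emph{Under a change of coordinates, the $V_{(i)}$ transform as
contravariant vectors and the $w_i$ as scalars, up to a constant permutation and
constant signs.}
\end{enumerate}
\emph{If $s$ is a separable coordinate system, there is a partition into groups
$G_a$, the same at all points, with these properties.}
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{The $V_{(i)}$ with $i\in G_a$ span the directions in which only
$s_{(a)}$ varies.}
\item \emph{Subsystem $a$, taken in isolation, satisfies (H). It has a frame
whose vectors and weights are the $V_{(i)}$ and $w_i$ with $i\in G_a$. In
particular, the groups of weights are statistically independent.}
\item \emph{The partition has a candidate, and $u_{(a)}=h_a(s_{(a)})$ for
diffeomorphisms $h_a$. Hence, $u$ is separable, and $u_{(a)}[x(t)]$ is the time
course of subsystem $a$ in some coordinates of its own.}
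\end{enumerate}
\emph{Consequently, the data are separable if and only if one of the
$2^{N-1}-1$ partitions into two groups has a separable candidate. Only
partitions with independent groups of weights need to be tested.}

\medskip
\noindent\textbf{Lemma.} \emph{Let $M$ and $\tilde M$ be solutions at a
nondegenerate point. Then $R=\tilde MM^{-1}$ is a signed permutation matrix, and
it is diagonal if $\tilde D=D$. If (H) holds and $M$ and $\tilde M$ are frames,
$R$ is constant on $\Omega$.}

\smallskip
\noindent\emph{Proof.} At any point, $\tilde z=Rz$, so (\ref{second}) gives
$RR^T=I$. Hence $|\tilde z|=|z|$, and (\ref{fourth}) gives $RDR^T=\tilde D$.
Thus $\tilde D$ has the same entries as $D$, up to order, and row $i$ of $R$ is
a unit eigenvector of $D$ with eigenvalue $\tilde D_{ii}$. When the entries are
distinct, this proves the first claim. For frames, $R$ is continuous and lies in
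a finite set at a dense set of points. It therefore lies in that set everywhere,
and it is constant because $\Omega$ is connected. \hfill$\square$

\medskip
\noindent\emph{Proof of part 1.} A change of coordinates with Jacobian $J$
replaces $v$ by $Jv$. So $MJ^{-1}$ produces the same $z$ as before, and it is a
frame in the new coordinates, with the same $D$. Its vectors are $JV_{(i)}$, and
its weights are $w_i$. By the lemma, every other frame differs from it by a
constant signed permutation. \hfill$\square$

\medskip
From now on we work in the separable coordinates $s$, as part~1 permits.
Integrating (\ref{factor}) over velocities shows that state space is a product
$\prod_a S_a$. Each $S_a$ is a projection of state space, so it is open and
connected. Dividing (\ref{factor}) by that integral shows that the blocks of $v$
are independent at each $s$, and that the local distribution of block $a$
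depends only on $s_{(a)}$.

\medskip
\noindent\emph{Proof of part 2.} Let $T$ be the diagonal matrix that reverses
the sign of block $a$ and leaves the other blocks alone. We claim that $MT$ is a
frame with the same $D$ as $M$.

Write $z=Mv=p+q$, where $q$ is contributed by block $a$ of $v$ and $p$ by the
other blocks. Then $p$ and $q$ are independent and have mean zero. Replacing $M$
by $MT$ replaces $z$ by $\tilde z=p-q$, and
\begin{equation}
\label{difference}
zz^T-\tilde z\tilde z^T=2\,(pq^T+qp^T).
\end{equation}
The right side has average zero, so $\tilde z$ satisfies (\ref{second}). As in
the lemma, it follows that $|\tilde z|=|z|$, which means that both squared
lengths equal $|p|^2+|q|^2$. Multiply (\ref{difference}) by this quantity. The
right side again has average zero, because
\begin{equation}
\label{cancel}
\begin{split}
&\av{(|p|^2+|q|^2)\,pq^T}\\
&\qquad=\av{|p|^2p}\av{q}^T+\av{p}\av{|q|^2q}^T=0 .
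\end{split}
\end{equation}
So $\tilde z$ satisfies (\ref{fourth}) with the same $D$, as claimed.

By the lemma, $MT=RM$, where $R$ is a constant diagonal matrix of signs.
Equivalently, $TM^{-1}=M^{-1}R$, or
\begin{equation}
\label{eigen}
TV_{(i)}=\pm V_{(i)},
\end{equation}
with signs that do not depend on $s$. Let $G_a$ be the set of indices having the
minus sign. Because the $V_{(i)}$ form a basis, those with $i\in G_a$ span the
$-1$ eigenspace of $T$. That eigenspace consists of the directions in which only
$s_{(a)}$ varies. As $a$ varies, these spaces form a direct sum equal to
$\mathbb{R}^N$, so the $G_a$ form a partition. \hfill$\square$

\medskip
\noindent\emph{Proof of part 3.} Renumber the vectors so that $G_a$ indexes
block $a$. By part~2, $M^{-1}$ is block diagonal, and so is $M$. Call the blocks
of $M$ and $D$, respectively, $M_a(s)$ and $D_a(s)$. The vectors
$z_{(a)}=M_av_{(a)}$ are independent, with $\av{z_{(a)}z_{(a)}^T}=I$ and
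$\av{|z_{(a)}|^2}=N_a$. So block $a$ of (\ref{fourth}) reads
\begin{equation}
\av{|z_{(a)}|^2z_{(a)}z_{(a)}^T}=D_a-(N-N_a)I .
\end{equation}
Thus $M_a(s)$ is a solution for the isolated subsystem at $s_{(a)}$. Moreover,
$s_{(a)}$ is nondegenerate whenever $s$ is, so such points are dense in $S_a$.

At such a point the lemma allows only finitely many solutions. Hence the
continuous matrix $M_a(s)$ cannot change as the other blocks of $s$ move over
their connected range. By continuity, this holds at every $s_{(a)}$. Therefore,
$M_a=M_a(s_{(a)})$ is a frame for the subsystem, and the weights in group $a$
are $M_a(s_{(a)})\dot s_{(a)}$. These groups are independent by (\ref{factor}).
\hfill$\square$

\medskip
\noindent\emph{Proof of part 4.} By part~2, the paths defining $L_a$ are exactly
those on which only $s_{(a)}$ varies, and the paths defining $K_a$ are exactly
those on which $s_{(a)}$ is constant. Every factor of state space is open and
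connected. So $L_a$ is the copy of $S_a$ through $f(x_0)$, and $K_a(x)$ is the
whole level set of $s_{(a)}$ through $f(x)$. They meet in one point, namely the
point of that copy labeled by $s_{(a)}(x)$. Coordinates on $L_a$ therefore
exist, and any choice of them gives $u_{(a)}=h_a(s_{(a)})$ with $h_a$ a
diffeomorphism. The Jacobian determinant of this block-wise map is a product
over blocks, so (\ref{factor}) also holds for $u$. \hfill$\square$

\medskip
To obtain the last assertion of the theorem, merge the subsystems of separable
data into two, and apply parts 3 and 4. The converse is the definition of
separability. Because each subsystem inherits (H), the test can be repeated on
each recovered time series.

Finally, suppose only that the second- and fourth-order local correlations are
continuous, that $C=\av{vv^T}$ is positive definite, and that every point is
nondegenerate. A solution is $M=OC^{-1/2}$, where the rows of $O$ are
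orthonormal eigenvectors of $\av{|y|^2yy^T}$ and $y=C^{-1/2}v$. The eigenvalues
are simple, so $O$ can be chosen continuously near any point. However, the signs
of its rows may fail to match around a loop in $\Omega$. In that event, number
the vectors so that the entries of $D$ increase. By the lemma, the lines that
they span are then defined on all of $\Omega$. The theorem applies to the data
in any small box of $s$-space, so the partition in part~2 is locally constant,
and hence constant. The candidates depend only on these lines. Thus parts 2
and~4, and the test of all two-group candidates, hold unchanged, while parts 1
and~3 hold locally.

\section{Example}

In this section, the theorem is illustrated analytically. Take two independent
scalar sources, each ranging over the real line. Suppose that the local velocity
distribution of each has mean zero, variance one, and fourth moment
$\kappa(s_a)$, where $\kappa$ is continuous and strictly increasing. In the $s$
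coordinates, $M=I$ is a frame, with
\begin{equation}
D=\mathrm{diag}\,[\,\kappa(s_1)+1,\ \kappa(s_2)+1\,].
\end{equation}
This matrix is degenerate exactly on the line $s_1=s_2$. So (H) holds, although
nondegeneracy at every point does not.

Let the sources be observed through the invertible mixture
\begin{equation}
x_1=s_1+s_2^2,\qquad x_2=s_2+(s_1+s_2^2)^2 ,
\end{equation}
and write $\eta=x_2-x_1^2$. By part~1, any frame computed from the measurements
has the local vectors
\begin{equation}
V_{(1)}=(1,\ 2x_1),\qquad V_{(2)}=(2\eta,\ 1+4x_1\eta),
\end{equation}
up to order and signs. The curves tangent to $V_{(1)}$ are the level sets of
$\eta$, and those tangent to $V_{(2)}$ are the level sets of $x_1-\eta^2$.
Choose $x_0=0$, the coordinate $x_1$ on $L_1$, and the coordinate $\eta$ on
$L_2$. Then (\ref{candidate}) gives
\begin{equation}
u=(x_1-\eta^2,\ \eta)=(s_1,s_2),
\end{equation}
and both sources are recovered exactly.

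If the local velocities are instead standard Gaussian variables, then $D=4I$
everywhere. Every constant rotation is now a frame in the $s$ coordinates, and
its vectors need not point along the sources. So the nondegeneracy condition
cannot simply be dropped from the theorem.

\section{Conclusion}

This paper has reduced Levin's theorem to a symmetry of the equations that
define the local vectors. In separable data, reversing one subsystem's velocity
carries a frame to a frame. Under (H), the reversal can only flip the signs of a
fixed set of vectors. That set spans the subsystem, and following the vectors
yields an unmixing function.

A few remarks are in order:
\begin{enumerate}
\item The signs of the $V_{(i)}$ are arbitrary, and this may look like a
nuisance. In fact, it is the mechanism of the proof. Each subsystem corresponds
to one of the $2^N$ sign changes, which is why the list of candidates is finite.
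\item Levin notes that his construction fails if (\ref{fourth}) is replaced by
the analogous sixth-order condition. The proof shows where it breaks. With
$|z|^4$ in place of $|z|^2$, the zero in (\ref{cancel}) becomes
$2\av{|p|^2p}\av{|q|^2q}^T$. This is nonzero for two scalar sources whose
velocities have nonzero third central moments (compare
\cite[Sec.~3.1]{Nordhausen}).
\item The proof never differentiates the correlations or the vectors. Continuity
of the frame and one continuous derivative of the mixing function suffice.
\item Like the original theorem, this one concerns the exact PDF. It makes no
claim about the errors incurred by estimating local correlations from a finite
record.
\end{enumerate}

\end{document}
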